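\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\out}{\mathrm{out}}

\title{Finding the Strongest Feature: A Proof by One Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{datamodel} predicts the output of a trained model as a linear function of the examples it was trained on. Khaddaj et al.\ showed that datamodels with mean squared error $\varepsilon$ estimate the strength of every feature of an $n$-example dataset to within $O(\varepsilon^{1/2}n^{1/4})$. They deduced that a quadratic program recovers the examples carrying a sufficiently strong backdoor trigger.

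This note gives a shorter proof. We write strength as the expected effect of \emph{one swap} of training examples, conditioned on a certain count taking its most likely value. The datamodel estimate is the linear part of that effect, and the inequalities of Jensen and Chebyshev bound the rest. The proof has explicit constants, works for every $n$, and replaces $n^{1/4}$ by $p^{1/4}$ for a feature present in $p$ examples. We also resolve a mismatch between the original definition of strength and the one used in the original proof.
\end{abstract}

\section{Introduction}

A \emph{backdoor attack} plants a trigger in a few training examples so that the trigger later controls the model's predictions. Khaddaj et al.~\cite{KLM} treat the trigger as a feature of the data. They call a feature \emph{strong} if one more training example with the feature substantially raises the model's output on examples that share it. Their main theoretical result has two parts: accurate datamodels estimate the strength of every feature \cite[Lemma~1]{KLM}, and maximizing this estimate identifies a trigger that is stronger than its competitors by a large enough gap \cite[Lemma~2]{KLM}.

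Nearly all the work is in the first part. Strength is a difference of two conditional expectations, and the original proof handles them separately. It estimates the probability of one conditioning event with Stirling's formula and transfers the estimate to the other event. A second auxiliary lemma then computes the inclusion probability of each training example under each event, and subtracts the results to obtain the estimator. \emph{Can we take the difference first?}

We can, by placing both expectations on one probability space where the two training sets differ in a single example. This note contains the following.
\begin{itemize}
\item We express strength as one conditional expectation. The estimator can be read off from this expression, and the conditioning event is the mode of a distribution (see Section~\ref{sec:swap}).
\item We deduce both parts of the guarantee without Stirling's formula, a transfer between two events, or a separate lemma for the linear term (see Section~\ref{sec:results}). The complete proofs are Appendices~\ref{app:one} and~\ref{app:two}.
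\item The definition of strength in \cite{KLM} holds the evaluated example out of the training set, but the proof there does not. We show that the original estimator fails under the held-out definition, and prove the guarantee for that definition with a corrected estimator (see Section~\ref{sec:out}).
\end{itemize}

\section{Setup and Motivation}
\label{sec:setup}

We begin with the framework of \cite{KLM}. Identify the training set with $S=\{1,\dots,n\}$, and fix $\alpha\in(0,1)$ such that $m=\alpha n$ is an integer. As in \cite[Appendix~B]{KLM}, $S'$ denotes a uniformly random $m$-element subset of $S$. Let $F_z(A)$ be the output on example $z$ of a model trained on $A$, averaged over the randomness of training. For us, $F_z$ is an arbitrary real function on $m$-element sets.

\paragraph{Features.}
We identify a feature with its support $P\subset S$, the set of examples in which it occurs. Throughout,
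\[
p=|P|\in\{1,\dots,n-1\},\qquad a=\lfloor\alpha p\rfloor .
\]
(In \cite{KLM}, $\alpha p$ is assumed to be an integer.)

\begin{definition}[Feature strength]
\label{def:strength}
The $k$-strength of $P$ at an example $z$ is
\[
s_P(z,k)=\E\big[F_z(S')\;\big|\;|S'\cap P|=k+1\big]-\E\big[F_z(S')\;\big|\;|S'\cap P|=k\big].
\]
The $k$-strength of $P$ is the average $s_P(k)=\frac1p\sum_{z\in P}s_P(z,k)$.
\end{definition}

This is the quantity estimated in \cite[Appendix~B]{KLM}. The variant that also conditions on $z\notin S'$ is treated in Section~\ref{sec:out}.

\begin{assumption}[Strongest feature]
\label{ass:gap}
The trigger has support $P^\star$ of size $p$, and there is a $\delta>0$ such that $s_{P^\star}(a)\ge s_P(a)+\delta$ for every other $p$-element set $P$.\footnote{As in \cite[Appendix~C]{KLM}, every $p$-element set counts as a feature. If only some sets are admissible, restrict both this assumption and the maximization in Lemma~\ref{lem:recover} to them. The proofs do not change.}
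\end{assumption}

\paragraph{Datamodels.}
A datamodel \cite{IPE} for $z$ is a vector $w_z=(w_{z1},\dots,w_{zn})$. Its residual on a set $A$ with indicator vector $\one_A$ is $r_z(A)=F_z(A)-w_z^\top\one_A$.

\begin{assumption}[Datamodel accuracy]
\label{ass:acc}
Every $z\in S$ satisfies $\E[r_z(S')^2]\le\varepsilon$.
\end{assumption}

Let $\W$ be the matrix with columns $w_z$. The estimator of strength in \cite{KLM} is
\begin{equation}
\label{eq:estimator}
\hat s_P=\frac1p\sum_{z\in P}w_z^\top h(\one_P)=\frac1p\,h(\one_P)^\top\W\one_P,
\qquad\text{where}\quad
h(\one_P)=\frac{\one_P}{p}-\frac{\one_{S\setminus P}}{n-p}.
\end{equation}

\subsection{What Does the Estimator Measure?}

The number $w_z^\top h(\one_P)$ is the average weight inside $P$ minus the average weight outside $P$. Equivalently, it is $\E[w_{zi}-w_{zj}]$ for uniformly random $i\in P$ and $j\notin P$. Now $w_{zi}-w_{zj}$ is the change the datamodel predicts when $i$ replaces $j$ in a training set, whatever else that set contains. This suggests choosing $i$ and $j$ first, and the rest of the training set afterwards.

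\section{An Alternative View of Feature Strength}
\label{sec:swap}

\begin{definition}[Random swap]
\label{def:swap}
Draw $i\in P$ and $j\in S\setminus P$ uniformly and independently. Then draw a uniformly random $(m-1)$-element set $T\subseteq S\setminus\{i,j\}$. Write
\[
T+i=T\cup\{i\},\qquad T+j=T\cup\{j\},\qquad L=|T\cap P|.
\]
\end{definition}

When $L=k$, the training sets $T+i$ and $T+j$ contain $k+1$ and $k$ examples with the feature, respectively. By symmetry, each is uniformly distributed subject to that count. Hence
\[
s_P(z,k)=\E\big[F_z(T+i)-F_z(T+j)\;\big|\;L=k\big].
\]

Two properties of $L$ make this identity useful. First, $L$ is independent of $(i,j)$, so the conditioning has no effect on the datamodel's prediction. Second, $\lfloor\alpha p\rfloor$ is a most likely value of $L$, and this is exactly where we want to evaluate the strength. Since $L$ has standard deviation at most $\sqrt p/2$, a most likely value has probability $\Omega(p^{-1/2})$. Conditioning on it therefore multiplies a root mean squared error by $O(p^{1/4})$.

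\section{Guarantees for Detecting Backdoored Examples}
\label{sec:results}

The observations above give the following bound, which we prove in Appendix~\ref{app:one}. Set
\[
C_\alpha=\sqrt{\frac{8}{\alpha(1-\alpha)}}.
\]

\begin{lemma}
\label{lem:approx}
Under Assumption~\ref{ass:acc}, every feature $P$ satisfies
\[
|s_P(a)-\hat s_P|\le C_\alpha\,\varepsilon^{1/2}p^{1/4}.
\]
\end{lemma}

Since $p<n$, this implies the bound $C\varepsilon^{1/2}n^{1/4}$ of \cite[Lemma~1]{KLM}. The constant there depends on a number $c$ with $c\le\alpha\le1-c$ \cite[Lemma~3]{KLM}, and we may take $C=C_c$.

\subsection{Recovering the poisoned examples}

A uniform error bound leads directly to exact recovery (see Appendix~\ref{app:two}).

\begin{lemma}
\label{lem:recover}
Suppose that $|s_P(a)-\hat s_P|\le\eta$ for all $p$-element sets $P$, and that Assumption~\ref{ass:gap} holds with $\delta>2\eta$. Then $\one_{P^\star}$ is the unique maximizer of
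\[
h(v)^\top\W v\qquad\text{over }v\in\{0,1\}^n\text{ with }\|v\|_1=p.
\]
In particular, this conclusion holds under Assumptions~\ref{ass:gap} and~\ref{ass:acc} whenever $\delta>2C_\alpha\varepsilon^{1/2}p^{1/4}$.
\end{lemma}

Taking $\eta=C\varepsilon^{1/2}n^{1/4}$ gives \cite[Lemma~2]{KLM}, which assumes $\delta>2p\eta$. The extra factor $p$ is a matter of normalization: the proof there measures the gap between sums over supports, rather than between averages.

\subsection{Holding out the evaluated example}
\label{sec:out}

Let $s^\out_P(z,k)$ and $s^\out_P(k)$ be as in Definition~\ref{def:strength}, with both expectations also conditioned on $z\notin S'$. At $k=a$ this makes sense only if $a\le p-2$, which we assume in this subsection. The condition $z\notin S'$ appears in \cite[Definition~2]{KLM}, but is dropped in the calculations of \cite[Appendix~B]{KLM}.

\paragraph{The distinction matters.}
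Fix $P^\star$ and $M>2p^2$, and let
\[
F_z(A)=|A\cap P^\star|\quad(z\in P^\star),\qquad
F_z(A)=M\,|A\cap\{z\}|\quad(z\notin P^\star).
\]
These outputs are linear, so with their coefficients as datamodels, Assumption~\ref{ass:acc} holds for every $\varepsilon>0$. We have $s^\out_{P^\star}(a)=\hat s_{P^\star}=1$.

Let $P$ be any other $p$-element set. For $z\in P\cap P^\star$, a swap changes $F_z$ by at most $1$, so $s^\out_P(z,a)$ and $w_z^\top h(\one_P)$ both lie in $[-1,1]$. For $z\in P\setminus P^\star$, they equal $0$ and $M/p$, respectively. Thus
\[
s^\out_P(a)\le1-1/p,\qquad\text{while}\qquad \hat s_P\ge M/p^2-1>1.
\]
The estimation error is unbounded as $M$ grows, and maximizing $\hat s_P$ misses the strongest feature. So the guarantee is false if held-out strength is paired with the estimator \eqref{eq:estimator}.

\paragraph{A corrected estimator.}
It suffices to hold $z$ out of the estimator as well:
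\[
\hat s^{\,\out}_P=\frac1p\sum_{z\in P}\Bigg(\frac1{p-1}\sum_{i\in P\setminus\{z\}}w_{zi}-\frac1{n-p}\sum_{j\notin P}w_{zj}\Bigg).
\]

\begin{lemma}
\label{lem:out}
Under Assumption~\ref{ass:acc}, every feature $P$ with $a\le p-2$ satisfies
\[
|s^\out_P(a)-\hat s^{\,\out}_P|\le\eta^\out:=\frac{2C_\alpha}{\sqrt{1-\alpha}}\,\varepsilon^{1/2}p^{1/4}.
\]
If Assumption~\ref{ass:gap} also holds for $s^\out$ with $\delta>2\eta^\out$, then $P^\star$ uniquely maximizes $\hat s^{\,\out}_P$ among $p$-element sets.
\end{lemma}

The proof, in Appendix~\ref{app:three}, applies the same swap inside $S\setminus\{z\}$. Lemmas~\ref{lem:approx} and~\ref{lem:recover} do not depend on it.

\section{Related Work}

The framework, the estimator \eqref{eq:estimator} and the guarantee are due to Khaddaj et al.~\cite{KLM}, who build on the datamodels of Ilyas et al.~\cite{IPE}. Theirs is the only earlier proof we know. We keep their use of Jensen's inequality to control a conditional mean of the residual, and their deduction of recovery from approximation. Both proofs also compute a ratio of consecutive hypergeometric probabilities. They use it to transfer Stirling's estimate to a second event, whereas we use it to locate a mode.

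The tools we use are standard. Swapping two coordinates is the usual discrete derivative for functions of fixed-size sets \cite{Fil}, and a usual way to couple conditional distributions on such sets (see, e.g., \cite{FOW}). The identity in Section~\ref{sec:swap} is a fixed-size analogue of the Margulis--Russo formula \cite{Rus}. For independent sampling of examples, Saunshi et al.~\cite{SGBA} identify optimal datamodel weights with expected discrete derivatives. The mode of a hypergeometric distribution is classical, and bounding a largest point probability by Chebyshev's inequality is folklore; see \cite{BMM} for sharper bounds. What this note adds is the observation that the strength at $\alpha p$ is a swap effect conditioned on a mode. The appendices rely on none of the works cited here.

\section{Conclusion}

Feature strength and its datamodel estimate describe the same experiment, in which an example with the feature replaces one without it. Comparing them within that experiment proves the guarantee of \cite{KLM} in three short steps. It also explains the fourth root in the bound. Averaged over the values of $L$, the squared error is $O_\alpha(\varepsilon)$ for every $n$ and $p$ (see \eqref{eq:average}), and the factor $p^{1/4}$ is the cost of singling out one value.

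\appendix

\section{Proof of Lemma~\ref{lem:approx}}
\label{app:one}

Fix $z\in P$, draw $i,j,T,L$ as in Definition~\ref{def:swap}, and put $\Delta=r_z(T+i)-r_z(T+j)$. Given any value of $(i,j)$, the event $L=k$ has probability
\[
\pi_k=\binom{p-1}{k}\binom{n-p-1}{m-1-k}\bigg/\binom{n-2}{m-1}.
\]
In particular, $L$ is independent of $(i,j)$.

\paragraph{Step 1: The error is a conditional mean of $\Delta$.}
Suppose $\pi_k>0$. The construction is invariant under permutations of $S$ that preserve $P$. So, given $L=k$, the sets $T+i$ and $T+j$ are uniform among the $m$-element sets meeting $P$ in $k+1$ and $k$ elements, respectively. Since $F_z(T+i)-F_z(T+j)=w_{zi}-w_{zj}+\Delta$, independence gives
\[
s_P(z,k)=\E[w_{zi}-w_{zj}]+\E[\Delta\mid L=k]=w_z^\top h(\one_P)+\E[\Delta\mid L=k].
\]

\paragraph{Step 2: $\Delta$ is small in mean square.}
Given $(i,j)$, the sets $T+i$ and $T+j$ are distributed as $S'$ conditioned on $S'\cap\{i,j\}=\{i\}$ and on $S'\cap\{i,j\}=\{j\}$, respectively. These events are disjoint, and each has probability $\frac mn\cdot\frac{n-m}{n-1}\ge\alpha(1-\alpha)$. Step~1, Jensen's inequality and Assumption~\ref{ass:acc} therefore give
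\begin{equation}
\label{eq:average}
\sum_{k:\,\pi_k>0}\pi_k\big(s_P(z,k)-w_z^\top h(\one_P)\big)^2
\le\E[\Delta^2]
\le2\,\E\big[r_z(T+i)^2+r_z(T+j)^2\big]
\le\frac{2\varepsilon}{\alpha(1-\alpha)}.
\end{equation}

\paragraph{Step 3: The term $k=a$ has weight at least $1/(4\sqrt p)$.}
The possible values of $L$ are the integers $k$ with $\max(0,m+p-n)\le k<\min(p,m)$. These inequalities hold for $\alpha p$, and hence for $a=\lfloor\alpha p\rfloor$. For consecutive possible values,
\begin{equation}
\label{eq:ratio}
\frac{\pi_k}{\pi_{k-1}}=\frac{(p-k)(m-k)}{k(n-p-m+k)}.
\end{equation}
The numerator minus the denominator on the right is $n(\alpha p-k)$, so $\pi_a=\max_k\pi_k$.

Given $(i,j)$, the count $L$ is a sum of $p-1$ indicators. Their covariances are nonpositive because $T$ is sampled without replacement, so $\operatorname{Var}L\le p/4$. By Chebyshev's inequality, $L$ lies within $\sqrt p$ of its mean with probability at least $3/4$. That range contains at most $2\sqrt p+1\le3\sqrt p$ integers, so $\pi_a\ge1/(4\sqrt p)$.

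\medskip
Keeping only the term $k=a$ in \eqref{eq:average} yields $|s_P(z,a)-w_z^\top h(\one_P)|\le C_\alpha\varepsilon^{1/2}p^{1/4}$. Averaging over $z\in P$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:recover}}
\label{app:two}

By \eqref{eq:estimator}, the objective at $v=\one_P$ equals $p\,\hat s_P$. Every $p$-element set $P\ne P^\star$ satisfies
\[
\hat s_{P^\star}-\hat s_P\ge s_{P^\star}(a)-s_P(a)-2\eta\ge\delta-2\eta>0.
\]
For the last assertion, Lemma~\ref{lem:approx} supplies $\eta=C_\alpha\varepsilon^{1/2}p^{1/4}$. \qed

\section{Proof of Lemma~\ref{lem:out}}
\label{app:three}

Fix $z\in P$. Conditioned on $z\notin S'$, an event of probability $1-\alpha$, the set $S'$ is a uniform $m$-element subset of $S\setminus\{z\}$. Steps 1--3 of Appendix~\ref{app:one} use nothing about $F_z$ except the bound on its residual. We may thus apply them to $F_z$ with ground set $S\setminus\{z\}$, feature $P\setminus\{z\}$, and parameters
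\[
\varepsilon'=\frac{\varepsilon}{1-\alpha},\qquad \alpha'=\frac m{n-1}.
\]
The hypothesis $a\le p-2$ gives $n-m>(1-\alpha)p>1$. Hence $n-m\ge2$ and $\alpha'(1-\alpha')\ge\alpha(1-\alpha)/2$.

Let $\pi'_k$ be the probabilities for this smaller instance, and let $e_z$ be $s^\out_P(z,a)$ minus the parenthesized term for $z$ in the definition of $\hat s^{\,\out}_P$. We have $\pi'_a>0$, because $\max(0,m+p-n)\le a<\min(p-1,m)$. So \eqref{eq:average} gives
\[
\pi'_a\,e_z^2\le\frac{2\varepsilon'}{\alpha'(1-\alpha')}\le\frac{4\varepsilon}{\alpha(1-\alpha)^2}.
\]

By Step~3, the integer $a'=\lfloor\alpha'(p-1)\rfloor$ satisfies $\pi'_{a'}\ge1/(4\sqrt p)$. Since $\alpha p-1<\alpha'(p-1)\le\alpha p$, either $a'=a$ or $a'=a-1$. In the second case, applying \eqref{eq:ratio} to both instances gives
\[
\frac{\pi'_a}{\pi'_{a-1}}=\frac{p-1-a}{p-a}\cdot\frac{\pi_a}{\pi_{a-1}}\ge\frac12.
\]
In either case $\pi'_a\ge1/(8\sqrt p)$, and therefore
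\[
e_z^2\le\frac{32\,\varepsilon\sqrt p}{\alpha(1-\alpha)^2}=(\eta^\out)^2.
\]
Averaging $|e_z|$ over $z\in P$ proves the error bound. The recovery statement follows from the inequality in Appendix~\ref{app:two}, applied to $s^\out$, $\hat s^{\,\out}$ and $\eta^\out$. \qed

\end{document}
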